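# APPROXIMATING A MINIMUM COST AS ACCURATELY AS THE COST OF A SINGLE SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cost function on the unit cube can be evaluated only by simulation, and its minimum value is to be estimated from $n$ adaptively placed evaluations. Suppose that the function is continuous and has finitely many global minimizers, each interior and with a positive definite second-order expansion. We give one algorithm whose error, for every such function and for noise of bounded variance, equals the average noise up to $o_P(n^{-1/2})$. This is the error attained when a minimizer is known in advance.

For Gaussian noise we prove three further results. No algorithm finds a point with excess cost $o_P(n^{-1/2})$, except on a meager set of $C^2$ functions with a unique nondegenerate interior minimizer. No algorithm has single-system accuracy for all strongly convex functions with Lipschitz gradient. Finally, in fixed dimension, for strongly convex functions with an interior minimizer, bounded curvature and Hölder smoothness $\beta\ge2$, the minimax mean squared error is that of a single system whose budget is reduced by order $n^{2\beta/(3\beta-2)}$.

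## 1 INTRODUCTION

Let a family of stochastic systems be indexed by $x\in\mathcal X=[0,1]^d$, and let $f(x)$ be the unknown mean cost of system $x$. The quantity of interest is $M=M(f)=\min f$. An algorithm with budget $n$ chooses points $X_1,\dots,X_n$ sequentially, possibly at random, observes

$$Y_t=f(X_t)+\xi_t,$$

and returns an estimate $\hat M_n$. Given the past and $X_t=x$, the noise $\xi_t$ has a law that depends only on $x$, with mean zero and variance $\sigma^2(x)\le v$. By *Gaussian noise* we mean that this law is $N(0,\sigma^2)$ for a constant $\sigma>0$. The dimension $d$ is fixed. Write

$$\Delta_n=\hat M_n-M,\qquad \bar\xi_n=\frac1n\sum_{t=1}^n\xi_t .$$

With a minimizer in hand, one could spend the whole budget on that system and obtain $\Delta_n=\bar\xi_n$. We ask how much is lost by having to search.

For finitely many alternatives, Zheng and Calvin (2019) compare their algorithm with this single-system benchmark. Their stated motivation is the limit of many alternatives, which they model by a fine grid and a $C^2$ cost function with a unique nondegenerate minimizer. We show that under this assumption the search costs nothing to first order.

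A weaker assumption is enough. Let $\kappa>0$, and let $\omega$ be nondecreasing with $\omega(0+)=0$. The class $\mathcal F(\kappa,\omega)$ consists of the measurable $f$ whose set $Z$ of global minimizers is nonempty and has two properties.

- For all $x$, $f(x)-M\ge\kappa\,\mathrm{dist}(x,Z)^2$.
- Each $z\in Z$ is at distance at least $\kappa$ from the boundary, and there is a symmetric matrix $A=A_z$ with eigenvalues in $[\kappa,1/\kappa]$ such that
$$|f(z+y)-M-y^\top Ay|\le\omega(|y|)\,|y|^2,\qquad |y|\le\kappa. \tag{1}$$

Every continuous function with finitely many global minimizers, each interior and with a positive definite second-order expansion, belongs to such a class.

The algorithm of Section 3 knows none of $\kappa,\omega,v$. Theorem 1 shows that it satisfies

$$\Delta_n=\bar\xi_n+o_P(n^{-1/2}) \tag{2}$$

uniformly on every $\mathcal F(\kappa,\omega)$.

The other results assume Gaussian noise. Theorem 2 shows that on $C^2$ one cannot obtain (2) by selecting a system and then simulating it. Theorem 3 finds the order of the second term of the minimax risk on strongly convex Hölder classes. Theorem 4 shows that upper and lower bounds on the curvature cannot replace the expansion (1).

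## 2 BACKGROUND

For a fixed number $\nu$ of systems, Zheng and Calvin (2019) enclose the minimum in an interval of half-width

$$\sigma_1\sqrt{\frac{2\log(n\nu)}{n-2\mathscr H\log(n\nu)}}.$$

Here $\sigma_1^2$ is the variance of the best system and $\mathscr H$ is a sum of variance-weighted inverse squared gaps. Relative to a single system, this expression has a multiplicative factor and a reduction of the budget. Theorems 1 and 3 address the corresponding two losses for a continuum of systems.

Locating a minimizer from noisy values goes back to Kiefer and Wolfowitz (1952). For strongly convex functions of smoothness $\beta\ge2$, the optimal distance to the minimizer has order $n^{-(\beta-1)/(2\beta)}$; see Fabian (1967), Chen (1988), and Polyak and Tsybakov (1990). Wang, Balakrishnan, and Singh (2018) give rates for nonconvex functions, up to logarithmic factors.

The closest work concerns the minimum value. Mokkadem and Pelletier (2007) obtain a normal limit at rate $n^{-1/2}$, assuming three derivatives. Belitser, Ghosal, and van Zanten (2012) attain this rate in two stages when $\beta>1+\sqrt{1+d/2}$, and in more stages when $\beta>2$. Akhavan, Pontil, and Tsybakov (2020) estimate the minimum of a smooth strongly convex function at the same rate. With a passive design the rate is slower (Akhavan, Gogolashvili, and Tsybakov 2022).

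When $\beta>2$, the known location rates already imply (2) for strongly convex functions. One searches with $o(n)$ evaluations until the excess cost is $o_P(n^{-1/2})$, and then simulates the selected system. At two derivatives this argument fails, and Theorem 2 shows that no better search can repair it. We know of no earlier algorithm that satisfies (2) for all nondegenerate $C^2$ functions, and of no earlier lower bound for the second term of the risk.

Several tools below are borrowed. Comparing estimates across scales is the idea of Lepski (1990), and the obstruction in Theorem 2 is of the kind studied there and by Brown and Low (1996). Measuring a second-order loss in observations follows Hodges and Lehmann (1970). Lemma 3 uses the integration by parts behind the van Trees inequality (Gill and Levit 1995). The new device in our algorithm is to make a bias correction through the placement of the evaluations.

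## 3 THE ALGORITHM

A search with budget proportional to $n$ yields a point $c$ whose excess cost has order $n^{-1/2}$, the same order as $\bar\xi_n$. The excess is determined by the slope at $c$, which can be measured at many radii. A large radius gives little noise but an unknown bias. A small radius gives negligible bias but a noise that does not vanish.

The algorithm subtracts the excess suggested by a large radius. When a smaller radius disagrees, it adds groups of evaluations whose positions average to $c$. If the two radii really have different slopes, these groups move the overall average by the required amount. If the disagreement was caused by noise, they have almost no effect on the mean, and their noise enters with the same weight as that of any other observation. A false alarm therefore does no harm.

We also allow a finite set of alternatives. Each requested point may be rounded to the nearest point of $\{0,1/\nu,\dots,1\}^d$, where

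$$\nu=\nu_n,\qquad \nu/n^{1/4}\to\infty. \tag{3}$$

The choice $\nu=\infty$ means no rounding. Let $\tilde f(x)$ be the cost at the rounded point, and let $e_1,\dots,e_d$ be the coordinate vectors. Set

$$H=n^{-1/(4d+20)},\qquad J=\lceil\log_2(Hn^{1/4})\rceil .$$

For large $n$ the algorithm is as follows.

1. **Pilot.** Evaluate each point of a grid with spacing at most $H^2$ and $O(H^{-2d})$ points $\lceil\sqrt n\rceil$ times. Let $x^0$ have the smallest sample mean. Using new sample means $\bar Y$ of the same size, form the symmetric matrix
$$\hat A_{ik}=\frac{\bar Y(x^0+He_i+He_k)-\bar Y(x^0+He_i)-\bar Y(x^0+He_k)+\bar Y(x^0)}{2H^2}.$$
From now on, evaluating at $u$ means requesting $x(u)=x^0+n^{-1/4}\hat A^{-1/2}u$. Let $U_t$ denote the $t$th point in these coordinates.

2. **Descent.** Set $u_J=0$. For $j=J,\dots,1$, evaluate each point $u_j\pm2^je_i$ exactly $\lceil n8^{-j}/d\rceil$ times, obtaining means $\bar Y_{i,\pm}$, and set
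$$u_{j-1}=u_j-\frac{\sqrt n}{2^{j+2}}\sum_i(\bar Y_{i,+}-\bar Y_{i,-})e_i .$$
Let $c$ be the average of all the $U_t$ in this step. For every observation after the pilot, define the *adjusted observation*
$$\tilde Y_t=Y_t-|U_t-c|^2/\sqrt n.$$

3. **Balancing.** For each $i\le d$, run the routine below on the line $c+ye_i$. It returns a number $V_i$.

4. **Completion.** Spend the remaining budget at $c$, and let $\hat\sigma_n^2$ be the sample variance of these last observations. With $n'$ the number of observations after the pilot, return
$$\hat M_n=\frac1{n'}\Big(\sum_{t\text{ after the pilot}}\tilde Y_t-\sqrt n\sum_{i=1}^dV_i\Big). \tag{4}$$

If $\hat A$ is not positive definite, or a requested point is outside $\mathcal X$, the algorithm *defaults*: it spends the remaining budget anywhere and returns $\hat M_n=0$ and $\hat\sigma_n=1$.

In the balancing routine, a *reading at $y$* uses one evaluation at $c+ye_i$ and one at $c$. Its value is the first adjusted observation minus the second, divided by $\sqrt n$. The *levels* are the powers of two in $[16d,\log n]$, visited in decreasing order. The routine keeps an *anchor*, which consists of a level and an estimate made at that level. Initially there is no anchor and $V=0$. Level $\lambda$ is treated as follows.

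**(a)** Take up to $r=\lfloor n/\lambda^3\rfloor$ rounds, each with one reading at $\lambda^5$ and one at $-\lambda^5$. Let $S_+$ and $S_-$ be the two running sums. Abandon the level as soon as a round ends with $|S_++S_-|>1/\lambda$. If this never happens, set
$$a=\frac{n(S_--S_+)}{4r\lambda^5},$$
and abandon the level if $|a|>\lambda$.

**(b)** If there is no anchor, set $V=a^2$, make $(\lambda,a)$ the anchor, and end the level. Otherwise let $(\mu,b)$ be the anchor and put $D=b^2-a^2$. If $|D|\le1/\lambda$, make $(\lambda,a)$ the anchor and end the level.

**(c)** Otherwise let $\iota=\mathrm{sign}(a+b)$, and let $R$ be the least power of two with $R\ge\lambda^4(\lambda+|b|)$. A round now has $\mu^5/R$ readings at $\iota R$ and one at $-\iota\mu^5$. Let $S$ be the running sum of these readings multiplied by $\mathrm{sign}(D)$, and put
$$r_0=\left\lceil\frac{2n}{\lambda\mu^5|b-a|}\right\rceil .$$
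As a trial, take rounds until $|S|\ge1/\lambda$ or $r_0$ rounds have been taken. If then $S<1/\lambda$, abandon the level. Otherwise continue until $S\ge|D|$ or the total number of rounds is $\lceil2\lambda|D|\rceil r_0$, and make $(\lambda,a)$ the anchor.

Since $|b|\le\mu$ and $\lambda\le\mu/2$, we have $R<\mu^5$, so $\mu^5/R$ is an integer. In every round of (a) or (c), the positions $y$ sum to zero.

We check the budget. For large $n$, part (c) has at most $9n|a+b|/\mu^5$ rounds, and so at most $18n|a+b|/R\le18n/\lambda^4$ readings. A level therefore has at most $4n/\lambda^3$ readings, and step 3 uses at most $n/400$ evaluations. Step 1 uses $O(nH^{10})$ evaluations, and step 2 uses between $n/4$ and $2n/7+2dJ$. Thus $n'/n\to1$, and at least $n/2$ evaluations remain for step 4.

For the analysis, fix any sequence $f=f_n$ in $\mathcal F(\kappa,\omega)$. The symbols $o_P$ and $O_P$ refer to this sequence. Define

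$$\varphi(u)=\sqrt n\,\big(\tilde f(x(u))-M\big),\qquad F(y)=\varphi(c+y)-\varphi(c)-|y|^2 .$$

Then

$$\tilde Y_t=M+\frac{\varphi(c)+F(U_t-c)}{\sqrt n}+\xi_t. \tag{5}$$

**Lemma 1** There are a vector $s=O_P(1)$ and a number $\varepsilon_n=o_P(1)$, determined by $f$ and steps 1 and 2, with the following properties. With probability tending to one, there is no default, all points after the pilot are within $o(1)$ of $x^0$, and

$$|F(y)+2s\cdot y|\le\varepsilon_n(1+|y|^2) \tag{6}$$

for $|y|\le(\log n)^5$. Moreover,

$$\varphi(c)=|s|^2+o_P(1),\qquad \frac1n\sum_{t\text{ in step 2}}F(U_t-c)=o_P(1). \tag{7}$$

*Proof.* By (1) and (3), uniformly in $z\in Z$ and $|y|\le\sqrt H$,

$$|\tilde f(z+y)-M-y^\top A_zy|\le o(1)\,(|y|^2+n^{-1/2}). \tag{8}$$

By Chebyshev's inequality, the probability that some grid mean errs by more than $H^4$ is $O(H^{-2d-8}n^{-1/2})=O(H^2)$. Outside this event $\tilde f(x^0)-M=O(H^4)$. The minimizer $z$ nearest to $x^0$ then satisfies $|x^0-z|=O(H^2)$.

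The formula for $\hat A$ is exact for quadratics, and its noise is $O_P(n^{-1/4}H^{-2})$. Hence (8) gives $\hat A-A_z=o_P(1)$.

Define $u^*$ by $x(u^*)=z$, and let $\mathcal B$ be the ball of radius $H^{-1/4}2^J$ about $u^*$. With probability tending to one, $|u^*|\le2^J$, the image of $\mathcal B$ lies within $\sqrt H$ of $z$, and

$$\big|\varphi(u)-|u-u^*|^2\big|\le\eta_n(1+|u-u^*|^2),\qquad u\in\mathcal B, \tag{9}$$

where $\eta_n=o_P(1)$.

Put $E_j=|u_j-u^*|$. Let $N_j$ be the norm of the noise in the update from $u_j$, or zero if that update is not made. Then $\mathbb EN_j^2=O(2^j)$, so

$$W=\max\{1,\max_j2^{2-j}N_j\}$$

has bounded second moment. Without noise, the update applied to $|u-u^*|^2$ returns $u^*$. Thus, while the evaluated points lie in $\mathcal B$, (9) gives

$$E_{j-1}\le\sqrt d\,\eta_n2^{-j}(E_j+2^j)^2+N_j .$$

With probability tending to one, $16\sqrt d\,\eta_nW\le1$ and $2W\le H^{-1/4}$. Downward induction then shows that $E_j\le W2^j$ for all $j$ and that all descent points lie in $\mathcal B$. Consequently

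$$\frac1n\sum_{t\text{ in step 2}}|U_t-u^*|^2=O\Big(W^2\sum_j8^{-j}4^j\Big)=O_P(1). \tag{10}$$

Set $s=u^*-c$. Step 2 has at least $n/4$ evaluations, so $s=O_P(1)$ by Jensen's inequality. Applying (9) at $c$ and $c+y$ gives the first part of (7). It also gives (6) whenever $c+y\in\mathcal B$, with $\varepsilon_n=3\eta_n(1+|s|^2)$. With probability tending to one this covers all $|y|\le(\log n)^5$, and hence every point of steps 3 and 4.

Finally, sum (6) over the descent points. The linear terms cancel by the definition of $c$, and (10) gives the second part of (7). ∎

Now condition on steps 1 and 2 and consider one line. Write $F(y)$ for $F(ye_i)$ and $s$ for $s_i$. By (5), a reading at $y$ is its *drift* $F(y)/n$ plus a noise with conditional mean zero and variance at most $2v/n$. Let $T$ be the total drift of the readings on this line.

**Lemma 2** Let $n$ exceed an absolute constant. Suppose that some level $\ell$ satisfies $|s|\le\ell/2$ and

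$$|F(y)+2sy|\le\ell^{-11}(1+y^2),\qquad |y|\le(\log n)^5. \tag{11}$$

Then, with probability at least $1-1024v/\ell$, the routine ends with

$$|T-V+s^2|\le10/\ell .$$

*Proof.* Consider the event that, at every level $\lambda\ge\ell$, the noise parts of $S_+$, $S_-$ and $S$ stay within $1/(8\lambda)$ of zero. Their variances at level $\lambda$ sum to at most $8v/\lambda^3$. By the martingale maximal inequality, the event fails with probability at most $\sum_{\lambda\ge\ell}512v/\lambda\le1024v/\ell$. We work on this event.

By (11), the drift of one round is $O((\log n)^{15}/n)$. For large $n$ it is therefore at most $1/(2\lambda)$ in absolute value.

*Levels $\lambda\ge\ell$.* Let $b$ denote the current anchor estimate, with $b=0$ before there is one. We claim that level $\lambda$ changes the running value of $T-V+b^2$ by at most $4/\lambda$.

Before the last round of (a) we have $|S_++S_-|\le1/\lambda$. Allowing for the noise and for one more round, the drift of (a) is at most $2/\lambda$ in absolute value. The same bound holds for a trial in (c) that is abandoned. Ending the level in (b) changes $-V+b^2$ by at most $1/\lambda$.

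Suppose that the trial in (c) succeeds. All rounds have the same drift, so the drift of $S$ per round is at least $7/(8\lambda r_0)$. Over the maximal number of rounds it would total at least $7|D|/4$. Since $|D|>1/\lambda$, sampling ends at the first round with $S\ge|D|$. Hence (c) changes $T$ by $D$, up to an error of at most $1/\lambda$. Replacing the anchor changes $b^2$ by $-D$. This proves the claim.

Summing over levels, at the end of level $\ell$ we have

$$|T-V+b^2|\le8/\ell. \tag{12}$$

If a level $\lambda\ge\ell$ produces an estimate $a$, then $S_\pm=\mp2ar\lambda^5/n+(S_++S_-)/2$. Therefore

$$|F(\pm\lambda^5)\pm2a\lambda^5|\le\frac nr\cdot\frac5{8\lambda}\le\lambda^2. \tag{13}$$

*Level $\ell$ becomes the anchor.* By (11), throughout (a) we have
$$|S_++S_-|\le4\ell^{-4}+\frac1{4\ell}<\frac1\ell.$$
So an estimate $a$ is produced. Comparing (11) with (13) gives $|a-s|\le\ell^{-3}$. In particular $|a|\le\ell$ and $|a^2-s^2|\le1/\ell$.

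It remains to show that the trial succeeds if (c) is reached. Let $(\mu,b)$ be the anchor and put $g=|b-a|$. From $1/\ell<|D|\le g(g+2\ell)$ we obtain

$$g\ge\frac1{3\ell^2},\qquad R\le2\ell^4(2\ell+g)\le14\ell^7g .$$

The drift of a round, multiplied by $n/(2\mu^5)$, equals

$$\frac{F(\iota R)}{2R}+\frac{F(-\iota\mu^5)}{2\mu^5}.$$

Apply (11) to the first term and (13), at level $\mu$, to the second. The sum differs from $\iota(b-a)=g\,\mathrm{sign}(D)$ by at most

$$|a-s|+\ell^{-11}R+\mu^{-3}\le g\,(6/\ell+14\ell^{-4})\le g/2 .$$

Thus $S$ has drift at least $\mu^5g/n$ per round, which totals at least $2/\ell$ over $r_0$ rounds. It stays above $-1/\ell$ and reaches $1/\ell$ in time. So (12) holds with $b$ equal to the estimate $a$ of level $\ell$.

*Levels below $\ell$.* These leave $V$ unchanged. Their anchors have level at most $\ell$, so all their readings have $|y|\le\ell^5$. Whatever decisions they make, their positions sum to zero, and the linear part of $F$ cancels. They take fewer than $n/2$ readings, so by (11) they change $T$ by at most $1/\ell$.

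Adding this bound, (12), and the bound on $|a^2-s^2|$ proves the lemma. ∎

## 4 MAIN RESULT

Lemma 2 holds for every level $\ell$ that satisfies its hypotheses, although the routine is not told which levels do. This is why no rate of decay is needed for $\omega$.

**Theorem 1** Assume noise of bounded variance, and either no rounding or a grid satisfying (3). For every $\kappa$, $\omega$ and $\eta>0$, the algorithm satisfies

$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F(\kappa,\omega)}P_f\big(\sqrt n\,|\Delta_n-\bar\xi_n|>\eta\big)=0 .$$

Suppose in addition that $\sigma^2(\cdot)$ is continuous and positive, and that the noise has uniformly bounded moments of some order greater than two. Then, uniformly over $\mathcal F(\kappa,\omega)$,

$$\sqrt n\,\Delta_n/\hat\sigma_n\xrightarrow{d}N(0,1).$$

*Proof.* It suffices to consider an arbitrary sequence $f_n$ in the class. Let $\bar\xi'$ be the average noise after the pilot, and let $T_i$ be the total drift on line $i$. If there is no default, (4) and (5) give

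$$\sqrt n(\Delta_n-\bar\xi')=\varphi(c)+\frac n{n'}\Big(\frac1n\sum_{t\text{ in step 2}}F(U_t-c)+\sum_{i=1}^d(T_i-V_i)\Big). \tag{14}$$

For each fixed power of two $\ell\ge16d$, Lemmas 1 and 2 yield

$$\limsup_nP\big(|T_i-V_i+s_i^2|>10/\ell\big)\le\limsup_nP(|s|>\ell/2)+1024v/\ell .$$

Letting $\ell\to\infty$ shows that $T_i-V_i=-s_i^2+o_P(1)$. By (7), the right side of (14) is $(1-n/n')|s|^2+o_P(1)=o_P(1)$. Also $\sqrt n(\bar\xi'-\bar\xi_n)\to0$ in mean square, since $n'/n\to1$. This proves the first statement.

For the second, $\sqrt{n'}\,\bar\xi'/\sigma(x^0)$ is a sum of martingale differences. By Lemma 1 and uniform continuity, their conditional variances sum to $1+o_P(1)$. The moment bound gives Lyapunov's condition, so the sum converges to $N(0,1)$ by the martingale central limit theorem (Hall and Heyde 1980).

Step 4 has at least $n/2$ conditionally independent replications, and their squared noises are uniformly integrable. Hence $\hat\sigma_n/\sigma(x^0)\xrightarrow{P}1$, which completes the proof. ∎

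Under the conditions of the second statement, the usual normal interval with standard error $\hat\sigma_n/\sqrt n$ has asymptotically exact coverage. There is no factor depending on the number of alternatives. Under (3), the minimum over the grid is $M+O(\nu^{-2})=M+o(n^{-1/2})$, so the theorem also applies to that minimum.

## 5 CONCENTRATION RATE

One might expect (2) to require a point with excess cost $o_P(n^{-1/2})$. We now show that for most $C^2$ functions no such point can be found. For the rest of the paper the noise is Gaussian and there is no rounding.

For any algorithm, the chain rule for relative entropy gives

$$\mathrm{KL}(P_f\|P_g)=\frac1{2\sigma^2}\mathbb E_f\sum_{t=1}^n\big(f(X_t)-g(X_t)\big)^2. \tag{15}$$

In particular, for fixed $n$, the map $f\mapsto P_f$ is continuous from the uniform norm to total variation.

Let $\mathcal U$ be the set of $f\in C^2(\mathcal X)$ that have a unique minimizer $z(f)$, which is interior and has a positive definite Hessian. Theorem 1 applies to every member of $\mathcal U$. The set is open in the Banach space $C^2(\mathcal X)$. By Baire's theorem, a meager subset (a countable union of nowhere dense sets) has dense complement in $\mathcal U$.

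Say that an algorithm *selects and then simulates* if it chooses a point $\hat x_n$ and a number $k_n\le n$ from earlier data, and returns the mean of $k_n$ new observations at $\hat x_n$.

**Theorem 2** Assume Gaussian noise. For any algorithm that returns a point $\hat x_n$, the set of $f\in\mathcal U$ for which

$$f(\hat x_n)-M(f)=o_P(n^{-1/2}) \tag{16}$$

is meager. For an algorithm that selects and then simulates, the set of $f\in\mathcal U$ for which $\sqrt n\Delta_n$ has a nondegenerate centered normal limit is also meager.

*Proof.* On $\mathcal U$, (16) is equivalent to $n^{1/4}|\hat x_n-z(f)|\xrightarrow{P}0$. Every $f$ satisfying it belongs to one of the sets

$$\mathcal S_N=\big\{f\in\mathcal U:\ P_f(n^{1/4}|\hat x_n-z(f)|>1)\le\tfrac12\text{ for all }n\ge N\big\}.$$

These sets are closed in $\mathcal U$, by the continuity of $z(f)$ and $P_f$ and by Fatou's lemma. Their boundaries are therefore nowhere dense. It is enough to show that no $g$ satisfying (16) is interior to an $\mathcal S_N$.

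Suppose that such a $g$ exists, and put $z=z(g)$ and $A=\nabla^2g(z)/2$. Let $\chi$ be smooth, equal to one for $|u|\le1$ and to zero for $|u|\ge2$. Define

$$p(u)=-6(Ae_1)\cdot u\;\chi(u/K),\qquad f_n(x)=g(x)+n^{-1/2}p\big(n^{1/4}(x-z)\big).$$

The second derivatives of $p$ are $O(1/K)$. Fix $K>3$ so large that $u^\top Au+p(u)$ is strictly convex and $f_n\in\mathcal S_N$ for all large $n$.

The functions $\sqrt n\,(f_n(z+n^{-1/4}u)-M(g))$ are nonnegative for $|u|\ge2K$. On $|u|\le2K$ they converge uniformly to $u^\top Au+p(u)$, which has a negative minimum at $3e_1$. Thus $n^{1/4}(z(f_n)-z)\to3e_1$.

By (15), $\mathrm{KL}(P_{f_n}\|P_g)$ is bounded. For any event $E$,

$$P_{f_n}(E)\log\frac1{P_g(E)}\le\mathrm{KL}(P_{f_n}\|P_g)+\log2.$$

Hence $n^{1/4}|\hat x_n-z|\to0$ in $P_{f_n}$-probability as well. It follows that $n^{1/4}|\hat x_n-z(f_n)|\to3$ in $P_{f_n}$-probability, contradicting $f_n\in\mathcal S_N$.

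For the second statement, put $r_n=f(\hat x_n)-M\ge0$. Given the selection, $\Delta_n$ has law $N(r_n,\sigma^2/k_n)$. Let $\Phi$ be the standard normal distribution function. A nondegenerate centered normal limit forces

$$P(\Delta_n\le0)=\mathbb E\,\Phi(-r_n\sqrt{k_n}/\sigma)\to\tfrac12,$$

so $r_n\sqrt{k_n}\xrightarrow{P}0$. Also, for every $C>0$,

$$P(\sqrt n|\Delta_n|\le C)\le\mathbb E\min\{1,C\sqrt{k_n/n}/\sigma\}.$$

Tightness of $\sqrt n\Delta_n$ therefore gives $n/k_n=O_P(1)$, and (16) follows. ∎

## 6 THE COST OF THE SEARCH

We now measure the loss that remains when the smoothness is known. Fix $0<\kappa_1<\kappa_2$ and $L>0$, and define the following classes.

- $\mathcal C_2$ consists of the functions with an interior minimizer and a Lipschitz gradient such that $\kappa_1I\preceq\nabla^2f\preceq\kappa_2I$ almost everywhere.
- For $2<\beta<\infty$, $\mathcal C_\beta$ consists of the members of $\mathcal C_2$ whose partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
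- $\mathcal C_\infty$ consists of the quadratic polynomials in $\mathcal C_2$.

Set

$$\mathscr R_n(\beta)=\inf\ \sup_{f\in\mathcal C_\beta}\mathbb E_f\Delta_n^2,$$

where the infimum is over all algorithms.

The next lemma describes a conflict. An algorithm with nearly single-system risk must learn the slope near the minimizer, which requires evaluations away from it. Since the curvature is unknown, those evaluations carry less information about the minimum value.

**Lemma 3** Let $\sigma=1$, let $f_0$ be bounded, and let $|\psi|\le1$. For positive $\tau,\delta,\gamma$, consider

$$f_\theta=f_0+\theta_0+\theta_1\psi+\theta_2\psi^2,\qquad|\theta_0|\le\tau,\quad\theta_1\in\{0,\pm\delta\},\quad|\theta_2|\le\delta.$$

Suppose that $M(f_\theta)=M(f_0)+\theta_0$ when $\theta_1=0$, and that $M(f_\theta)\le M(f_0)+\theta_0-\gamma$ when $\theta_1=\pm\delta$. If an algorithm has $\mathbb E\Delta_n^2\le\rho$ throughout this family, then

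$$\rho-\frac1n+\frac{2\pi\sqrt\rho}{n\tau}\ge\frac{\gamma^2}{24}\qquad\text{or}\qquad\rho\Big(n-\frac1{640\delta^2}+\frac{\pi^2}{\tau^2}\Big)\ge1. \tag{17}$$

*Proof.* The density $q_\tau(t)=\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$ vanishes at the endpoints and has Fisher information $\pi^2/\tau^2$. Fix $\theta_1$ and $\theta_2$, give $\theta_0$ this density, and let $Q_{\theta_1}$ be the joint law of $\theta_0$ and the data.

The sampling rule contributes no factor involving $\theta$ to the likelihood. The score for $\theta_0$ is therefore $n\bar\xi_n$, and integration by parts gives

$$\mathbb E\big[\Delta_n\big(n\bar\xi_n+q_\tau'(\theta_0)/q_\tau(\theta_0)\big)\big]=1 .$$

Since $\mathbb E\bar\xi_n^2=1/n$, the Cauchy–Schwarz inequality yields

$$\mathbb E(\Delta_n-\bar\xi_n)^2\le w:=\rho-\frac1n+\frac{2\pi\sqrt\rho}{n\tau}.$$

Suppose that $w<\gamma^2/24$. Under $Q_{\theta_1}$, the variable $\Delta_n-\bar\xi_n$ equals

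$$G_{\theta_1}=\hat M_n-\frac1n\sum_tY_t+\frac1n\sum_tf_\theta(X_t)-M(f_\theta).$$

This is a function of the data that does not involve $\theta_0$. Because $f_\theta$ is affine in $\theta_1$, every data set satisfies

$$G_\delta+G_{-\delta}-2G_0\ge2\gamma.$$

So at least one of the three events $\{|G_{\theta_1}|\ge\gamma/2\}$ always occurs. Each has probability at most $4w/\gamma^2<1/6$ under its own law $Q_{\theta_1}$. It follows that the total variation distances from $Q_0$ to $Q_\delta$ and $Q_{-\delta}$ sum to at least $1/2$. By (15) and Pinsker's inequality,

$$\mathbb E_{Q_0}\sum_t\psi(X_t)^2\ge\frac1{4\delta^2}. \tag{18}$$

This holds for every $\theta_2$.

Now set $\theta_1=0$, and give $\theta_2$ the density $q_\delta$, independently of $\theta_0$. Integrate by parts in the direction $\partial_{\theta_0}-\alpha\partial_{\theta_2}$, with $\alpha=1/(8\pi^2)$. The derivative of $M(f_\theta)$ in this direction is one. The likelihood score is the martingale sum $\sum_t(1-\alpha\psi(X_t)^2)\xi_t$, which is uncorrelated with the prior scores. By the Cauchy–Schwarz inequality,

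$$1\le\rho\Big(\mathbb E\sum_t\big(1-\alpha\psi(X_t)^2\big)^2+\frac{\pi^2}{\tau^2}+\frac{\alpha^2\pi^2}{\delta^2}\Big).$$

Use $(1-\alpha\psi^2)^2\le1-\alpha\psi^2$ and (18). Since $\alpha/4-\alpha^2\pi^2=1/(64\pi^2)>1/640$, the second inequality in (17) follows. ∎

**Theorem 3** Assume Gaussian noise and $2\le\beta\le\infty$. As $n\to\infty$,

$$\mathscr R_n(\beta)-\frac{\sigma^2}n\asymp n^{-(4\beta-4)/(3\beta-2)} .$$

Equivalently, $\mathscr R_n(\beta)=\sigma^2/(n-w_n)$ with $w_n\asymp n^{2\beta/(3\beta-2)}$. The implied constants may depend on $d,\beta,\kappa_1,\kappa_2,L,\sigma$. For $\beta=\infty$ the exponents are their limits.

*Proof.* By rescaling we may take $\sigma=1$.

For the lower bound, let $z$ be the center of $\mathcal X$, and put $\bar\kappa=(\kappa_1+\kappa_2)/2$ and $f_0(x)=\bar\kappa|x-z|^2/2$. Fix a smooth $\zeta$ supported in $[-1,1]$, with $|\zeta|\le1$ and $\zeta(t)=t$ for $|t|\le1/2$. Set

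$$\psi(x)=\zeta\big((x_1-z_1)/h\big).$$

For finite $\beta$ take $h=n^{-1/(3\beta-2)}$ and $\delta=\epsilon h^\beta$. The perturbation $\theta_1\psi+\theta_2\psi^2$ has second derivatives and Hölder constant $O(\epsilon)$, and its gradient tends to zero. For a small fixed $\epsilon$, every $f_\theta$ therefore belongs to $\mathcal C_\beta$ when $n$ is large. For $\beta=\infty$ take $h=1$ and $\delta=n^{-1/3}$. Then $\psi$ is affine on $\mathcal X$, and $f_\theta\in\mathcal C_\infty$ for large $n$.

If $\theta_1=0$, the convex function $f_\theta$ has zero gradient at $z$, so its minimum is $M(f_0)+\theta_0$. If $\theta_1=\pm\delta$, its value at $z$ is the same but its gradient there has norm $\delta/h$. A gradient step with step size $1/\kappa_2$ lowers the value by at least

$$\gamma=\frac{\delta^2}{2\kappa_2h^2}.$$

Lemma 3 thus applies for every $\tau$. Letting $\tau\to\infty$ gives

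$$\mathscr R_n(\beta)-\frac1n\ge\min\Big\{\frac{\gamma^2}{24},\ \frac1{640n^2\delta^2}\Big\}.$$

Both terms have the stated order.

For the upper bound we need a fourth-moment form of the classical location rate. Put $r=(\beta-1)/(2\beta)$ and $p=\lceil\beta\rceil-1$, with $r=1/2$ and $p=2$ if $\beta=\infty$. Choose weights $c_0,\dots,c_p$ such that $\sum_lc_lP(l)=P'(0)$ for all polynomials $P$ of degree at most $p$. Using means of $t$ observations, estimate $\partial_if(x)$ by

$$\pm\frac1h\sum_{l=0}^pc_l\,\bar Y(x\pm lhe_i),\qquad h=\frac{t^{-1/(2\beta)}}{2p},$$

with the sign chosen to keep the points in $\mathcal X$. The bias is $O(h^{\beta-1})$, or zero if $\beta=\infty$. The noise has $L^4$ norm $O(1/(h\sqrt t))$. So the error has $L^4$ norm $O(t^{-r})$.

Let $q=1-\kappa_1/\kappa_2$. The exact projected gradient map with step size $1/\kappa_2$ is a $q$-contraction that fixes the minimizer $z$. Run it with estimated gradients, using $t=\lceil q^{-k}\rceil$ at iteration $k$. Minkowski's inequality gives

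$$\|x_{k+1}-z\|_{L^4}\le q\,\|x_k-z\|_{L^4}+O(q^{kr}).$$

Since $r<1$, the error after $k$ iterations is $O(q^{kr})$, at a cost of $O(q^{-k})$ evaluations. As $f(x)-M\le\kappa_2|x-z|^2/2$, a budget $m$ yields a point $\hat x$ with $\mathbb E(f(\hat x)-M)^2=O(m^{-4r})$.

Averaging $n-m$ new observations at $\hat x$ gives

$$\mathscr R_n(\beta)\le\frac1{n-m}+O(m^{-4r}).$$

The choice $m=\lfloor n^{2\beta/(3\beta-2)}/2\rfloor$ completes the proof. ∎

Thus the search costs order $n^{6/7}$ evaluations when $\beta=3$, and order $n^{2/3}$ even when the cost function is known to be quadratic. At $\beta=2$ it costs a fixed fraction of the budget. In that case the loss also appears for a fixed function and in distribution.

**Theorem 4** Assume Gaussian noise, and let $0<\kappa_1<\kappa_2$ be arbitrary. No algorithm satisfies $\sqrt n\Delta_n\xrightarrow{d}N(0,\sigma^2)$ for every $f\in\mathcal C_2$.

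*Proof.* Take $\sigma=1$, and let $\bar\kappa,\zeta,\epsilon$ be as in the preceding proof for $\beta=2$. Choose $B\ge2\epsilon$ large and $\eta>0$ small, so that

$$\eta+\frac{2\pi\sqrt{1+\eta}}B<\frac{\epsilon^4}{96\kappa_2^2},\qquad(1+\eta)\Big(1-\frac1{640\epsilon^2}+\frac{\pi^2}{B^2}\Big)<1. \tag{19}$$

Let $\mathcal G$ consist of the members of $\mathcal C_2$ of the form

$$g(x_1)+\frac{\bar\kappa}2\sum_{i\ge2}(x_i-\tfrac12)^2.$$

In the uniform norm, $\mathcal G$ is an open subset of a complete metric space. Its subsets

$$\mathcal G_N=\big\{f\in\mathcal G:\ \mathbb E_f\min\{n\Delta_n^2,16B^2\}\le1+\eta\text{ for all }n\ge N\big\}$$

are relatively closed by (15). If the normal limit held for every $f$, they would cover $\mathcal G$. By Baire's theorem, some $\mathcal G_N$ would then have nonempty interior.

This interior contains a function $f_0$ for which $g''=\bar\kappa$ near the minimizer $z_1$ of $g$. Indeed, replacing $g''$ by $\bar\kappa$ on a short interval about $z_1$, while keeping $g(z_1)$ and $g'(z_1)=0$, is an arbitrarily small change within $\mathcal G$.

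Form the family of Lemma 3 around $f_0$, with $\psi$ as before and

$$h=n^{-1/4},\qquad\delta=\frac\epsilon{\sqrt n},\qquad\tau=\frac B{\sqrt n},\qquad\gamma=\frac{\epsilon^2}{2\kappa_2\sqrt n} .$$

Its hypotheses hold by the argument used for Theorem 3. The family lies in $\mathcal G$ and within $2\tau$ of $f_0$, so it lies in $\mathcal G_N$ for large $n$.

Project $\hat M_n$ onto $[M(f_0)-2\tau,M(f_0)+2\tau]$. On this family the projected estimate has error at most $\min\{|\Delta_n|,4\tau\}$. Lemma 3 therefore applies with $\rho=(1+\eta)/n$. But (19) excludes both alternatives in (17). ∎

## 7 CONCLUSIONS

For a continuous cost function with finitely many minimizers, each interior and with a positive definite second-order expansion, the minimum can be approximated with the first-order accuracy of a single system. With Gaussian noise, selecting a system and then simulating it cannot achieve this for all such functions, and curvature bounds alone are not sufficient for any algorithm. On the strongly convex Hölder classes of Section 6, the search costs order $n^{2\beta/(3\beta-2)}$ evaluations.

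The results are asymptotic. The constants in Section 3 were chosen to simplify the proof and require very large budgets, and we have not tested the algorithm numerically. Two questions remain open here: the leading constant of the second term in Theorem 3, and whether its order can be attained without knowing $\beta$.
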